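# Fair Regression for a Whole Cohort

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Demographic Parity when one fitted rule is applied to many individuals. Known distribution-free guarantees for Wasserstein barycenter post-processing make a single prediction independent of its sensitive attribute. We require the list of $m$ predictions to be independent of the list of $m$ attributes, up to $\alpha$ in total variation, and we determine the price of this requirement. With $K$ groups and of order $N$ unlabeled observations, the optimal error is of order
$$\sqrt{K/N}\ \vee\ \Big(\frac{Km^2}{\alpha^2N^2}\wedge 1\Big).$$
The second term is paid at every regular distribution, even by a procedure designed for that distribution. An optimal rule rounds the barycenter to finitely many grades. At full accuracy it can serve of order $N^{3/4}$ individuals, whereas the original plug-in estimator fails beyond $\sqrt N$. We also find the optimal error under every fixed schedule of recalibrations.

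## 1 Introduction

Demographic Parity asks that a prediction carry no information about a sensitive attribute such as gender or race. For the squared loss, when the attribute may be used for prediction, the best rule with this property is known. Chzhen, Denis, Hebiri, Oneto and Pontil [5] and Le Gouic, Loubes and Rigollet [13] showed that it gives each individual the quantile of a Wasserstein barycenter that matches their rank within their group. The authors of [5] also proposed an estimator based on empirical ranks. They proved that, whatever the data distribution, its prediction for a new individual has nearly the same law in all groups. A randomized variant makes these laws equal [7].

This guarantee concerns one individual, and it averages over the sample used for fitting. A deployed rule is applied to many people, who all inherit the same sampling errors, and an audit examines them together. In this paper we ask how many predictions a rule can make before the list of predictions reveals its dependence on the list of attributes. We answer this question up to constant factors.

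Consider a company that fits a salary rule on about $N$ records and then hires $m$ people. An auditor sees the salary and the group of each hire. We want no test to distinguish this payroll, with advantage above $\alpha$, from one in which salaries are independent of groups. We show that the company should sort the candidates of each of the $K$ groups into
$$L\approx 1+\frac{4\alpha^2N^2}{Km^2}$$
equally likely pay grades and attach one salary to each grade. No other rule, whether discrete, smooth or randomized, resolves the ranks of the candidates on a scale much finer than $1/L$ while offering the same guarantee.

**Contributions and organization.** First, in Section 2 we characterize the optimal error for any fixed schedule of recalibrations (Theorem 2.2). For a rule that is never recalibrated, we show that the price of parity is paid at each distribution (Theorem 2.3). Second, in Section 3 we describe a post-processing procedure that attains the optimal error. Third, in Section 4 we give its fairness and estimation guarantees (Proposition 4.1 and Theorem 4.4), and we locate the cohort size at which the estimator of [5] fails (Proposition 4.2). Proofs are in the appendix.

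**Related work.** Statistical guarantees for fair post-processing have been refined in several directions, including minimax rates, relaxed constraints and high-probability control [7, 9, 11, 18]. These results constrain the law of one prediction, on average over the training data or conditionally on them. We are not aware of earlier guarantees or lower bounds for the joint law of many predictions. Discretized outputs are used in [1, 6] to make the parity constraint finite-dimensional. Work on auditing studies inference about a given model [4] or the manipulation of audited predictions [16].

Our upper bound uses two facts from conformal prediction: sequential ranks are independent [17], and ranks against a shared reference sample follow a Pólya urn [10]. The entropy computation resembles Stam's comparison of sampling with and without replacement [15].

The closest quantitative result is sample amplification [2]. There, $N$ draws from an unknown law on $L$ points can be enlarged undetectably by order $N/\sqrt L$ further points, and no more. The same ratio appears here. In our problem, however, neither the alphabet nor the law of the output is prescribed, and $L$ has to be extracted from the accuracy of an arbitrary rule. Our lower bounds use collision statistics as in closeness testing [3] and Ingster's mixtures [12]. The pointwise bound is a bias–variance argument in the spirit of [8].

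**Notation.** We write $[K]=\{1,\dots,K\}$, and $\wedge,\vee$ for minimum and maximum. The symbols $\lesssim$ and $\asymp$ hide universal constants. The norm $\|\cdot\|$ is Euclidean, $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and $I(\cdot\,;\cdot)$ is mutual information. The symbols $\mathbf P$ and $\mathbf E$ account for all sources of randomness.

## 2 The problem

Let $(X,S,Y)\sim\mathbb P$ on $\mathbb R^d\times[K]\times\mathbb R$, with $p_s=\mathbb P(S=s)>0$ and $f^*(x,s)=\mathbb E[Y\mid X=x,S=s]$. Let $\nu_s$ be the law of $f^*(X,S)$ given $S=s$, with distribution function $F_s$ and quantile function $Q_s$. When every $\nu_s$ has a density, the optimal fair predictor is [5, Theorem 2.3]
$$g^*(x,s)=Q^*\big(F_s(f^*(x,s))\big),\qquad Q^*=\sum_{s}p_sQ_s .$$
Here $Q^*$ is the quantile function of the Wasserstein barycenter of the $\nu_s$.

We are given a base estimator $\hat f$, regarded as a fixed function, and an unlabeled sample $\mathcal D$ of $2N$ independent copies of $(X,S)$. We assume $2\le K\le N$. A *cohort* of $m$ further independent copies $(X_i,S_i)$ arrives in consecutive batches of prescribed sizes $m_1,\dots,m_B$.

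Before batch $b$, a *procedure* chooses a randomized rule $G_b$, that is, a Markov kernel. The choice may be random and may use $\hat f$, $\mathcal D$ and everything about earlier batches. The members of batch $b$ then receive independent predictions $\hat Y_i\sim G_b(\cdot\mid X_i,S_i)$. The procedure is *frozen* if $B=1$. We write $\mathbf S=(S_i)_{i\le m}$ and $\hat{\mathbf Y}=(\hat Y_i)_{i\le m}$.

**Definition 2.1 (Demographic Parity for a cohort).** A procedure is *$\alpha$-fair* if, under every distribution $\mathbb P$,
$$\mathcal U:=\mathrm{TV}\big(\mathrm{Law}(\mathbf S,\hat{\mathbf Y}),\ \mathrm{Law}(\mathbf S)\otimes\mathrm{Law}(\hat{\mathbf Y})\big)\le\alpha .$$

For $m=1$ and $\alpha=0$ this is the exact guarantee of [7]. In general it implies that any test of independence between $\mathbf S$ and $\hat{\mathbf Y}$, such as a permutation test, rejects with probability at most its level plus $\alpha$.

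As in [5], we measure accuracy by the distance to $g^*$:
$$\mathcal E=\max_{i\le m}\mathbf E\,|\hat Y_i-g^*(X_i,S_i)| .$$
The schedule enters our results through a single number,
$$\Lambda^2=\sum_{b=1}^B\frac{m_b(m_b-1)}{n_b^2},\qquad n_b=N+m_1+\dots+m_{b-1}.$$

**Theorem 2.2 (Price of parity for a cohort).** *Let $\mathcal P$ be the class of distributions for which every $\nu_s$ is supported on $[0,1]$ with density between $1/2$ and $3/2$. Let the procedure be given $\hat f=f^*$. For every schedule and every $\alpha$ with $(K/N)^{1/4}\le\alpha\le1/4$,*
$$\inf_{\alpha\text{-fair}}\ \sup_{\mathbb P\in\mathcal P}\ \mathcal E\ \asymp\ \sqrt{\frac KN}\ \vee\ \Big(\frac{K\Lambda^2}{\alpha^2}\wedge1\Big).$$
*The same holds for all $\alpha\in(0,1/4]$ when $N\Lambda^2$ exceeds a universal constant.*

The first term is the usual cost of estimating $g^*$. The second arises as follows. A rule with error well below $1/L$ passes on to its output the fluctuations of the group densities at scale $1/L$. There are about $KL$ of them, and each can be corrected only up to its sampling error. An auditor who pools all the residual discrepancies gains an advantage of order $\sqrt{KL}\,\Lambda$.

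One might try to avoid this price at a favorite distribution, by testing for it and using the true $g^*$ when the test accepts. For frozen rules, neither this nor any other device works.

**Theorem 2.3 (The price is paid at each distribution).** *For every $a\in(0,1]$ there are constants $c,C>0$ such that the following holds. Let $\alpha\in(0,1/4]$ and $m\ge C\sqrt N$. Let $\mathbb P$ be any distribution such that $\min_sp_s\ge a/K$ and every $\nu_s$ has a density bounded by $\overline\lambda$. Then every frozen $\alpha$-fair procedure, even one designed with knowledge of $\mathbb P$, satisfies under $\mathbb P$*
$$\mathcal E\ \ge\ \frac{c}{\overline\lambda}\Big(\frac{Km^2}{\alpha^2N^2}\wedge1\Big).$$

**The case of a frozen rule.** Fix $K$ and $\alpha$. Since $\Lambda\asymp m/N$ for $m\ge2$, there are three regimes.

- For $m$ up to order $N^{3/4}$, parity for the cohort does not change the rate $N^{-1/2}$.
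- Between $N^{3/4}$ and $N$, the optimal error is of order $(m/N)^2$.
- From order $N$ on, the error stays bounded away from zero.

In the salary example, a company that makes as many offers as it has records cannot be both accurate and fair with a single rule.

**The case of recalibration.** The company may instead refit its rule using earlier candidates. The next result says how often it has to do so.

**Corollary 2.4.** *Let $H=\log(1+m/N)$, $B\le NH/2$ and $(K/N)^{1/4}\le\alpha\le1/4$. The optimal error over schedules with at most $B$ batches is of order*
$$\sqrt{\frac KN}\ \vee\ \Big(\frac{KH^2}{\alpha^2B}\wedge1\Big).$$

In this range, a small error $\rho$ above the level $\sqrt{K/N}$ requires of order $1\vee K\log^2(1+m/N)/(\alpha^2\rho)$ versions of the rule. In particular, refitting each time the data set doubles leaves an error of constant order.

## 3 General form of the estimator

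We modify the estimator of [5] by rounding the ranks before the quantile function is applied. Split $\mathcal D$ into halves $\mathcal D_0$ and $\mathcal D_1$ of size $N$, and fix a number of grades $L\ge1$.

The first half determines the value of each grade. Let $\hat p_s$ be the frequency of group $s$ in $\mathcal D_0$, and let $\hat Q_s$ be the empirical quantile function of its scores $\hat f(X,s)$. Omitting empty groups, set
$$\hat Q=\sum_s\hat p_s\hat Q_s,\qquad y_\ell=L\int_{(\ell-1)/L}^{\ell/L}\hat Q(u)\,du,\quad \ell\in[L].$$

The second half is used for ranking. Every individual carries an independent uniform variable that breaks ties between scores.

**Algorithm 1 (Prediction for individual $i$ of batch $b$).**

1. Take as references the members of group $S_i$ in $\mathcal D_1$ and in batches $1,\dots,b-1$. Let $n$ be their number.
2. Let $r_i\in\{0,\dots,n\}$ be the number of references whose score is below that of $i$.
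3. Draw $\xi_i$ uniformly on $(0,1)$, and set $R_i=(r_i+\xi_i)/(n+1)$ and $\ell_i=\lceil LR_i\rceil$.
4. Return $\hat Y_i=y_{\ell_i}$.

The variable $R_i$ is the usual randomized rank [7, 17], and it is uniform on $(0,1)$. Once the references are sorted, a prediction costs one binary search. No labels are needed beyond those used for $\hat f$.

## 4 Statistical analysis

We first bound the unfairness of Algorithm 1 without assumptions. We then bound its error under the density assumption of [5].

**Distribution-free fairness guarantees.**

**Proposition 4.1 (Fairness guarantee).** *For every $\mathbb P$, every $\hat f$ and every schedule, Algorithm 1 satisfies*
$$I(\mathbf S;\hat{\mathbf Y})\le\tfrac12K(L-1)\Lambda^2\qquad\text{and}\qquad\mathcal U\le\tfrac12\sqrt{K(L-1)}\,\Lambda .$$

For example, with two groups, $N=10^6$ and twenty grades, a frozen rule is $0.05$-fair for $16{,}000$ individuals. If every batch has size one, then $\Lambda=0$ and parity is exact for all $m$. This special case is the independence of sequential ranks [17].

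Without rounding, the admissible cohort is much smaller.

**Proposition 4.2 (The plug-in estimator).** *Let $K=2$ and $p_1=p_2=1/2$. Consider the frozen estimator of [5, Algorithm 1], with $n$ points in each of its four unlabeled subsamples. For every such distribution and every $\hat f$, we have $\mathcal U\le m^2/n$. Moreover, $\mathcal U\to1$ when $n\to\infty$ and $m^2/n\to\infty$.*

The audit behind this result is simple: two people who receive the same salary belong to the same group too often.

**Estimation guarantee.**

**Assumption 4.3.** Each $\nu_s$ is supported on a subinterval of $[0,1]$, on which its density lies between $\underline\lambda>0$ and $\overline\lambda$. The function $\hat f$ takes values in $[0,1]$.

**Theorem 4.4 (Estimation guarantee).** *Under Assumption 4.3, Algorithm 1 satisfies*
$$\mathcal E\le\Big(1+\frac{8\overline\lambda}{\underline\lambda}\Big)\mathbb E|\hat f(X,S)-f^*(X,S)|+\Big(\frac32+\frac1{\underline\lambda}\Big)\sqrt{\frac KN}+\frac1{\underline\lambda L}.$$

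Take $L=1+\lfloor4\alpha^2/(K\Lambda^2)\rfloor$, or $L=N$ if $\Lambda=0$. Proposition 4.1 shows that the procedure is $\alpha$-fair, and Theorem 4.4 gives the upper bound of Theorem 2.2. For frozen rules, whenever the last term dominates, Theorem 2.3 shows that this choice has the optimal order at each distribution satisfying both sets of assumptions.

## 5 Conclusion and perspectives

We determined the cost of extending distribution-free Demographic Parity from one individual to a cohort. The cost is a limit on resolution, it depends on the schedule only through $\Lambda$, and a graded version of the Wasserstein barycenter attains it.

The constants in our upper bounds are small, while those in the lower bounds are far from sharp. It would be interesting to find the exact constants, to allow recalibration times that depend on the data, and to treat vector-valued predictions.

# Appendix

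Appendix A proves the lower bounds of Section 2 and Corollary 2.4. Appendix B proves Propositions 4.1 and 4.2, and Appendix C proves Theorem 4.4.

We write $\mathbf P^\otimes$ and $\mathbf E^\otimes$ when $(\mathbf S,\hat{\mathbf Y})$ is drawn from the product of its marginals. We use the standard variance bound for U-statistics: if $Z_1,\dots,Z_k$ are i.i.d. and $\phi$ is symmetric and bounded, then
$$\mathrm{Var}\sum_{i\ne j}\phi(Z_i,Z_j)\le2k(k-1)\,\mathbf E\phi^2+4k(k-1)(k-2)\,\mathbf E\big[\mathbf E(\phi\mid Z_1)^2\big],\tag{1}$$
where $\phi=\phi(Z_1,Z_2)$ on the right.

## A Lower bounds

### A.1 An auditing lemma

Fix $\mathbb P$ and a finite set of *cells*. A *marking* is a randomized map that either discards a pair $(s,y)$ or assigns it a cell $c$ and a sign $\pm1$. We require it to be balanced: for all $y$ and $c$, if $s$ is drawn from $(p_s)$, the outcomes $(c,+1)$ and $(c,-1)$ are equally likely.

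Apply the marking independently to each $(S_i,\hat Y_i)$. For a member of batch $b$, let $\pi_{bc}$ and $d_{bc}$ be the sum and the difference of the probabilities of $(c,+1)$ and $(c,-1)$, given $G_b$. Write $d_b=(d_{bc})_c$. Let $k_{bc}$ be the number of members of batch $b$ in cell $c$.

**Lemma A.1.** *Suppose that $\mathcal U\le\alpha\le1/4$. Let $w_b\in(0,1]$ and $\sigma>0$ be deterministic, with*
$$\sigma^2\ge\mathbf E^\otimes\sum_{b,c}w_b^2k_{bc}(k_{bc}-1).$$
*Set $\mu=\sum_bw_bm_b(m_b-1)\|d_b\|^2$ and $C_*=2\cdot10^8$. Then*
$$\mathbf P\big(\mu\ge C_*(1+\alpha\sigma)\big)\le0.3 .$$

*Proof.* **The statistic.** List the pairs $t=(b,c)$ in lexicographic order. Put
$$j_t=\lfloor k_t/2\rfloor,\qquad v_t=w_bj_t,\qquad r^2=1000\sigma .$$
Let $\Sigma_t$ be $\sqrt{w_b}$ times the sum of the first $j_t$ signs in $t$, and define $\Sigma_t'$ in the same way from the next $j_t$ signs. With $[\cdot]_r$ denoting projection onto $[-r,r]$, set
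$$W_t=[\Sigma_t]_r[\Sigma_t']_r,\qquad T_t=\sum_{t'\le t}W_{t'},\qquad\tau=\min\{t:|T_t|\ge r^2/2\}.$$
When $\tau=\infty$, $T_\tau$ denotes the full sum. In all cases $|T_\tau|\le3r^2/2$.

**Under the product law.** Given the cells of all individuals, the signs are independent and uniform. The $W_t$ are then independent and centered, with variances at most $v_t^2$. Hence $\mathbf E^\otimes T_\tau=0$.

We have $\mathbf E^\otimes\sum_tv_t^2\le\sigma^2$. By the Markov and Kolmogorov inequalities, the event
$$\Omega=\{\max_tv_t\le r^2/100,\ \tau=\infty\}$$
satisfies $\mathbf P^\otimes(\Omega^c)\le10^{-2}+500^{-2}$. Since $\mathcal U\le\alpha$,
$$\mathbf P(\Omega^c)\le\alpha+0.011,\qquad\mathbf ET_\tau\le3r^2\alpha.\tag{2}$$

**Under the true law.** For $t=(b,c)$, let $\mathcal F_t$ be generated by everything before batch $b$, the rule $G_b$, the cells of the members of batch $b$, and the signs in the earlier cells of that batch. Given $\mathcal F_t$, the signs in $t$ are independent with mean $\beta_t=d_t/\pi_t$, where $0/0=0$. So $\Sigma_t$ and $\Sigma'_t$ are conditionally i.i.d., with mean $x_t=\sqrt{w_b}\,j_t\beta_t$ and variance at most $v_t$. In particular,
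$$D_t:=\mathbf E[W_t\mid\mathcal F_t]=\big(\mathbf E\big[[\Sigma_t]_r\mid\mathcal F_t\big]\big)^2\ge0 .$$

When $v_t\le r^2/100$, we claim that

- (a) if $|x_t|>3r$, then $\mathbf P(W_t=r^2\mid\mathcal F_t)\ge0.995$;
- (b) if $|x_t|\le3r$, then $D_t\ge x_t^2/49$.

For (a), Chebyshev's inequality shows that each sum deviates from $x_t$ by $2r$ or more with probability at most $1/400$.

For (b), we may assume $j_t\ge1$, so that $\sqrt{w_b}\le r/10$. Regard the conditional mean of $[\Sigma_t]_r$ as a function $\varphi(x)$ of $x=x_t$. This function is odd. If $\Sigma^-$ is the sum with one term removed, then
$$\varphi'(x)=\frac{\mathbf E\big([\Sigma^-+\sqrt{w_b}]_r-[\Sigma^--\sqrt{w_b}]_r\big)}{2\sqrt{w_b}}\ \ge\ \mathbf P(|\Sigma^-|\le0.9r).$$
Thus $\varphi$ is nondecreasing, and Chebyshev's inequality gives $\varphi'(x)\ge15/16$ for $|x|\le r/2$. For $|x|\le3r$ we obtain $|\varphi(x)|\ge\frac{15}{16}(|x|\wedge\frac r2)\ge|x|/7$, which proves (b).

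If $W_t=r^2$ for some $t$, then $\tau<\infty$. Apply (a) at the first $t$ with $v_t\le r^2/100$ and $|x_t|>3r$. This gives
$$\mathbf P\big(\Omega\cap\{\max_t|x_t|>3r\}\big)\le0.005 .$$
Next, $\mathbf E\sum_{t\le\tau}D_t=\mathbf ET_\tau$. By (2) and Markov's inequality, $\sum_{t\le\tau}D_t\le300r^2\alpha$ with probability at least $0.99$. Finally, $k_t(k_t-1)\le6j_t^2$. Combining these facts with (b), with probability at least $1-\alpha-0.026$,
$$Z:=\sum_{b,c}w_bk_{bc}(k_{bc}-1)\beta_{bc}^2\le6\sum_tx_t^2\le6\cdot49\cdot300\,r^2\alpha\le10^8\alpha\sigma.\tag{3}$$

**From $Z$ to $\mu$.** Write $Z=\sum_bZ_b$ and $\mu=\sum_b\mu_b$. Given the past and $G_b$, the variable $Z_b/w_b$ is a sum as in (1), whose kernel equals $\beta_{bc}^2$ when both individuals lie in cell $c$. Hence $Z_b$ has conditional mean $\mu_b$. We have
$$\sum_c\pi_{bc}^2\beta_{bc}^4\le\|d_b\|^2,\qquad\sum_c\pi_{bc}^3\beta_{bc}^4\le\|d_b\|^3 .$$
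Since $w_b\le1$, the conditional variance of $Z_b$ is therefore at most $2\mu_b+4\mu_b^{3/2}$.

Let $y=C_*(1+\alpha\sigma)$. Choose $q_b\in[0,1]$, depending only on $\mu_1,\dots,\mu_b$, such that
$$\sum_{b'\le b}q_{b'}\mu_{b'}=y\wedge\sum_{b'\le b}\mu_{b'}\quad\text{for all }b.$$
The martingale sum $\sum_bq_b(Z_b-\mu_b)$ has variance at most $2y+4y^{3/2}\le6y^{3/2}$. On the event $\{\mu\ge y,\ Z\le y/2\}$ this sum is at most $-y/2$, so the event has probability at most $24/\sqrt y\le0.002$. Together with (3), this gives $\mathbf P(\mu\ge y)\le\alpha+0.028\le0.3$. ∎

### A.2 A family of perturbations

Let $\mathbb P$ be such that every $\nu_s$ has a density. Order the groups so that $p_1\le\dots\le p_K$, and assume $p_1\ge a/K$. The rank $U=F_S(f^*(X,S))$ is uniform on $[0,1]$ within each group. Below, $U$ always denotes this fixed function of $(X,S)$.

Let $J=\lfloor K/2\rfloor$, let $L\ge1$, and put $M=JL$. Cut $[0,1]$ into $2L$ consecutive intervals $I_1,I_1',\dots,I_L,I_L'$ of equal length. For $c=(j,\ell)\in[J]\times[L]$ define
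$$h_c=\mathbf 1\{S=j\}\big(\mathbf 1\{U\in I_\ell\}-\mathbf 1\{U\in I_\ell'\}\big).$$
These functions have disjoint supports, of masses $\omega_c=p_j/L$. Since $p_j\le2/K$ for $j\le J$, we have $\omega_c\le1/M$.

For $\theta\in[-\frac12,\frac12]^M$, let $\mathbb P_\theta$ have density $1+\sum_c\theta_ch_c$ with respect to $\mathbb P$. This leaves $f^*$ and $(p_s)$ unchanged. We write $\mathbf P_\theta,\mathbf E_\theta$ when all observations come from $\mathbb P_\theta$.

Fix a measurable map $\Psi:\mathbb R\to[0,1]$ and put $V=\Psi(\hat Y)$. We use the following marking. If $S\in\{j,j+J\}$ for some $j\le J$ and $V\in I_\ell$, then with probability $p_1/p_S$ the individual is placed in cell $(j,\ell)$. The sign is $+1$ if $S=j$ and $-1$ otherwise. All other individuals are discarded. This marking is balanced.

For a fixed rule $G$, the resulting differences under $\mathbb P_\theta$ are
$$d^G_{j\ell}(\theta)=p_1\big[\mathbb P_\theta(V\in I_\ell\mid S=j)-\mathbb P_\theta(V\in I_\ell\mid S=j+J)\big].$$
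They are affine in $\theta$:
$$d^G(\theta)=d^G(0)+\Gamma^G\theta,\qquad\Gamma^G_{(j,\ell),(j',\ell')}=\mathbf 1\{j=j'\}\,\frac{p_1}{p_j}\,\mathbb E\big[\mathbf 1\{V\in I_\ell\}\,h_{j\ell'}\big].\tag{4}$$
If $V=U$, then $\Gamma^G$ is $\gamma$ times the identity, where $\gamma=p_1/(2L)$. Since $J\ge K/3$, we have $\gamma M\ge a/6$. We measure the departure from this case by
$$e(G)=\frac1{\gamma M}\sum_{c,c'}\big|\Gamma^G_{cc'}-\gamma\mathbf 1\{c=c'\}\big| .$$

Set $\kappa=a/3000$, $\zeta=10^{-6}\kappa^4$ and $A=(6C_*/\zeta)^2$. When $N\Lambda^2\ge A$, we choose $L=\lceil A\alpha^2/(J\Lambda^2)\rceil$. Then
$$M\Lambda^2\ge A\alpha^2,\qquad M\le J+N\alpha^2\le N,\qquad\frac1L\ge\frac1{6A}\Big(\frac{K\Lambda^2}{\alpha^2}\wedge1\Big).\tag{5}$$

**Lemma A.2.** *Assume $N\Lambda^2\ge A$ and choose $L$ as above. Consider an $\alpha$-fair procedure and a $\theta$ such that $\max_i\mathbf E_\theta|V_i-U_i|\le\kappa^2/L$. Then*

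*(i) $\mathbf E_\theta\,e(G_b)\le1/40$ for every $b$;*

*(ii) $\displaystyle\mathbf P_\theta\Big(\sum_b\frac{m_b(m_b-1)}{n_b}\|d^{G_b}(\theta)\|^2\ge\zeta\Lambda^2\Big)\le0.3$.*

*Proof.* (i) Apply a fixed rule $G$ to an individual drawn from $\mathbb P$. By (4), $\gamma M\,e(G)$ is at most twice the probability that $U$ and $V$ lie in different intervals of the partition. That event requires either that $U$ be within $\kappa/L$ of an endpoint, or that $|V-U|>\kappa/L$. Hence
$$e(G)\le\frac{12}a\Big(4\kappa+\frac L\kappa\,\mathbb E|V-U|\Big).$$
Use $\mathbb P\le2\mathbb P_\theta$ and average over $G=G_b$. This gives $\mathbf E_\theta e(G_b)\le72\kappa/a\le1/40$.

(ii) Let $i\ne i'$ belong to the same batch, and put $\Delta_i=|V_i-U_i|$. If $V_i$ and $V_{i'}$ lie in the same $I_\ell$, then
$$|U_i-U_{i'}|\le3\max\{1/(2L),\Delta_i,\Delta_{i'}\}.$$
The variable $U_{i'}$ is independent of $(U_i,\Delta_i)$ and has density at most $3/2$, and the same holds with $i$ and $i'$ exchanged. So this event has probability at most $9/(2L)+18\,\mathbf E_\theta\Delta_i\le23/L$.

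Under the product law, $i$ and $i'$ therefore share a cell with probability at most $J(2p_1)^2\cdot23/L\le23/M$. Thus Lemma A.1 applies with $w_b=N/n_b$ and $\sigma=5N\Lambda/\sqrt M$. By (5),
$$C_*(1+\alpha\sigma)\le C_*N\Lambda^2\big(A^{-1}+5A^{-1/2}\big)\le\zeta N\Lambda^2,$$
which proves (ii). ∎

### A.3 Proof of Theorem 2.2

The upper bound was derived at the end of Section 4. For the lower bound we need the fact that no coordinate of $\theta$ can be located beyond its sampling error.

**Lemma A.3.** *Let $\theta$ be uniform on $[-\eta,\eta]^M$ with $\eta\le1/2$, and let $n\ge M$. Let $\hat\theta$ be a randomized function of the coordinates $\theta_{-c}$ other than $\theta_c$ and of at most $2n$ independent observations from $\mathbb P_\theta$. Then, for all $t>0$,*
$$\mathbf P(|\hat\theta-\theta_c|\le t)\le\frac{4t}\eta\sqrt{\frac nM}.$$

*Proof.* The number $k$ of observations in the support of $h_c$ is independent of $\theta$, and $\mathbf Ek\le2n/M$. Given $k$ and $\theta_{-c}$, the number of observations with $h_c=1$ is sufficient for $\theta_c$. It is binomial with parameters $k$ and $(1+\theta_c)/2$. The conditional probability is therefore at most
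$$\frac{2t}{2\eta}\sum_{i=0}^k\max_{q\in[0,1]}\binom kiq^i(1-q)^{k-i}.$$
The sum is the Shtarkov sum of the Bernoulli model [14]. By Stirling's formula it is at most
$$2+\sum_{0<i<k}\sqrt{\frac k{2\pi i(k-i)}}\le2+\sqrt{\pi k/2}.$$
By Jensen's inequality its expectation is at most $2+2\sqrt{n/M}\le4\sqrt{n/M}$. ∎

Take $p_s=1/K$, so that $a=1$. Let $X$ be uniform on $[0,1]$ in each group, embedded in $\mathbb R^d$ as the first coordinate, and let $f^*(x,s)=x$. Then $U=X$, and every $\mathbb P_\theta$ belongs to $\mathcal P$. Let $g^*_\theta$ be its optimal fair predictor.

**The term $K\Lambda^2/\alpha^2$.** Assume $N\Lambda^2\ge A$ and choose $L$ as in (5). Let $\Psi$ be the projection onto $[0,1]$, and draw $\theta$ uniformly from $[-\eta,\eta]^M$ with $\eta=\kappa^2/2$.

Under $\mathbb P_\theta$, all group distribution functions and quantile functions are within $\eta/(2L)$ of the identity. Hence $|g_\theta^*(x,s)-x|\le\eta/L$. Suppose that an $\alpha$-fair procedure has $\mathcal E\le\kappa^2/(2L)$ for all these $\theta$. Then Lemma A.2 applies to each of them.

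Let $t_b=\frac\eta{20}\sqrt{M/n_b}$, and call $(b,c)$ *bad* if $|d_c^{G_b}(\theta)|\le\gamma t_b/2$. The proportion of cells with $\Gamma_{cc}^{G_b}<\gamma/2$ is at most $2e(G_b)$, whose expectation is at most $1/20$. For any other cell, (4) gives
$$d_c^{G_b}(\theta)=\Gamma_{cc}^{G_b}(\theta_c-\hat\theta),$$
where $\hat\theta$ depends only on $G_b$ and $\theta_{-c}$. If such a cell is bad, then $|\theta_c-\hat\theta|\le t_b$. The rule $G_b$ uses $N+n_b\le2n_b$ observations, so Lemma A.3 bounds the probability of this event by $1/5$. Hence the expected proportion of bad cells in each batch is at most $1/4$.

Give the pair $(b,c)$ the weight $m_b(m_b-1)/(Mn_b^2\Lambda^2)$. These weights sum to one. By Markov's inequality, with probability at least $1/2$ the pairs that are not bad have total weight at least $1/2$. In that case
$$\sum_b\frac{m_b(m_b-1)}{n_b}\|d^{G_b}(\theta)\|^2\ge\frac{\eta^2(\gamma M)^2}{3200}\Lambda^2\ge\frac{\kappa^4}{460800}\Lambda^2>\zeta\Lambda^2 .$$
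This contradicts Lemma A.2(ii), averaged over $\theta$. Therefore $\sup_{\mathcal P}\mathcal E>\kappa^2/(2L)$, and (5) gives the required bound.

**The term $\sqrt{K/N}$.** Use the same family with $L=1$ and $\eta=1/2$, and put $\theta_s=0$ for $s>J$. For $j\le J$ and $x\in[\frac1{12},\frac16]$,
$$g_\theta^*(x,j)=\frac xK\Big(1+(1+\theta_j)\sum_{s\ne j}\frac1{1+\theta_s}\Big).$$
This is affine in $\theta_j$, with slope at least $x/3\ge1/36$.

Apply Lemma A.3 with $n=N$ and $t=\frac1{16}\sqrt{J/N}$. It shows that a draw from $G_1(\cdot\mid x,j)$ misses $g^*_\theta(x,j)$ by at least $t/36$ with probability at least $1/2$. Integrate over these $(x,j)$, using $\mathbb P_\theta\ge\mathbb P/2$ and $J/K\ge1/3$. We obtain $\sup_{\mathcal P}\mathcal E\gtrsim\sqrt{K/N}$ for every procedure.

**Gathering the two terms.** The theorem now follows when $N\Lambda^2\ge A$. If $N\Lambda^2<A$ and $\alpha\ge(K/N)^{1/4}$, then $K\Lambda^2/\alpha^2\le A\sqrt{K/N}$, so the second bound suffices. ∎

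### A.4 Proof of Theorem 2.3

Take $C=\sqrt{2A}$. Then $\Lambda^2=m(m-1)/N^2\ge m^2/(2N^2)$ and $N\Lambda^2\ge A$. Build the family of Section A.2 around the given $\mathbb P$, with $L$ as in (5).

Let $\Psi$ be the distribution function of the barycenter. We have $Q^*(u')-Q^*(u)\ge(u'-u)/\overline\lambda$ for $u<u'$. Hence $\Psi$ is $\overline\lambda$-Lipschitz and $\Psi(g^*(X,S))=U$ almost surely. It follows that $\mathbf E_0|V_i-U_i|\le\overline\lambda\,\mathcal E$.

By (5), it suffices to rule out $\overline\lambda\,\mathcal E\le\kappa^2/L$. Assume this inequality, and write $G=G_1$. Lemma A.2 at $\theta=0$ shows that the event
$$\Omega'=\{\|d^G(0)\|^2<\zeta/N,\ e(G)\le1/2\}$$
has $\mathbf P_0(\Omega')\ge0.65$. We now construct a nearby distribution under which the procedure is unfair.

**A perturbation that the procedure does not detect.** Let $\delta^2=\sqrt M/(20N)$, so that $\delta\le1/2$. Draw $z$ uniformly from $\{\pm1\}^M$, and then draw $\mathcal D$ from $\mathbb P_{\delta z}$. Let $z'$ be an independent copy of $z$. The $\chi^2$-divergence of this mixture from the law of $\mathcal D$ under $\mathbb P$ satisfies
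$$1+\chi^2=\mathbf E\Big(1+\delta^2\sum_c\omega_cz_cz_c'\Big)^{2N}\le\exp\Big(2N^2\delta^4\sum_c\omega_c^2\Big)\le e^{1/200}.$$
The total variation distance is thus at most $\frac12\sqrt{\chi^2}<0.05$. Since $\Omega'$ depends only on $G$, it has probability at least $0.6$ under the mixture.

**The procedure does not correct the perturbation.** The likelihood factorizes over cells. So, given $(\mathcal D,G)$, the $z_c$ are independent with means $\bar z_c=\mathbf E[z_c\mid\mathcal D]$.

Fix $z_{-c}$, and let $q_\pm$ be the densities of $\mathcal D$ for $z_c=\pm1$. Then $\bar z_c=(q_+-q_-)/(q_++q_-)$. The squared Hellinger distance is subadditive over products, so
$$\mathbf E[\bar z_c^2\mid z_{-c}]=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le2N\omega_c\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big)^2\le4N\omega_c\delta^2 .$$
Hence $\mathbf E\|\bar z\|^2\le4N\delta^2$. Any unit vector $u$ determined by $G$ therefore satisfies
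$$\mathbf E\langle z,u\rangle^2\le1+\mathbf E\|\bar z\|^2\le24N\delta^2,$$
where we used $N\delta^2\ge1/20$. By Markov's inequality, with probability at least $0.95$,
$$\langle z,d^G(0)\rangle^2\le480N\delta^2\|d^G(0)\|^2 .$$

On $\Omega'$ we also have $\langle z,\Gamma^Gz\rangle\ge\gamma M(1-e(G))\ge a/12$. By (4), with probability at least $0.55$ under the mixture,
$$\langle z,d^G(\delta z)\rangle\ge\delta\Big(\frac a{12}-\sqrt{480\zeta}\Big)\ge\frac{a\delta}{24}.\tag{6}$$
We can therefore fix $z$ such that (6) holds with $\mathbf P_{\delta z}$-probability at least $0.55$.

**An audit detects the perturbation.** Multiply the signs in cell $c$ by $z_c$, and merge all cells into one. The new marking is balanced, and its single difference under $\mathbb P_{\delta z}$ is $\langle z,d^G(\delta z)\rangle$.

Apply Lemma A.1 under $\mathbb P_{\delta z}$, with $w_1=1$ and $\sigma=\sqrt{m(m-1)}=N\Lambda$. On the event (6),
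$$\mu\ge N^2\Lambda^2\,\frac{a^2\delta^2}{576}=\frac{a^2}{11520}N\Lambda^2\sqrt M .$$
On the other hand, (5) gives
$$C_*(1+\alpha\sigma)\le2C_*N\Lambda^2\sqrt{M/A}\le\zeta N\Lambda^2\sqrt M .$$
Since $\zeta<a^2/11520$ and $0.55>0.3$, this contradicts Lemma A.1. ∎

### A.5 Proof of Corollary 2.4

Every schedule satisfies $\sum_bm_b/n_b\ge\sum_b\log(1+m_b/n_b)=H$. By the Cauchy–Schwarz inequality,
$$\Lambda^2\ge\frac1B\Big(\sum_b\frac{m_b-1}{n_b}\Big)^2\ge\frac{(H-B/N)^2}B\ge\frac{H^2}{4B}.$$

If $H>B$, both this lower bound and $H^2/B$ are at least $1/4$, and the error is of constant order.

If $H\le B$, put $q=e^{H/B}-1\le2H/B$ and $m_b=\lceil qn_b\rceil$, truncating the last batch. This schedule covers the cohort in at most $B$ batches. It satisfies $m_b(m_b-1)\le2q^2n_b^2$, so $\Lambda^2\le8H^2/B$. The claim follows from Theorem 2.2. ∎

## B Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Condition on the group labels in $\mathcal D_1$ and in the cohort. Consider an individual $i$ who has $n$ references and is preceded by $k$ members of the same group in the same batch. Denote the ranks of those members by $r^{(1)},\dots,r^{(k)}$.

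Let $\mathcal H_i$ record the relative order, within each group, of all points of $\mathcal D_1$ and of the cohort that precede $i$, together with $\xi_1,\dots,\xi_{i-1}$. It determines $\ell_1,\dots,\ell_{i-1}$. The position of $i$ among the $n+k$ earlier points of its group is uniform and independent of $\mathcal H_i$. This gives the Pólya urn rule
$$\mathbf P(r_i=j\mid\mathcal H_i)=\frac{1+\#\{t\le k:r^{(t)}=j\}}{n+1+k},\qquad0\le j\le n.\tag{7}$$

Let $\psi_\ell(j)$ be the probability of grade $\ell$ given rank $j$. For $j$ uniform on $\{0,\dots,n\}$, the variable $\psi_\ell(j)$ lies in $[0,1]$ and has mean $1/L$. Its variance is thus at most $(L-1)/L^2$. By (7),
$$\mathbf P(\ell_i=\ell\mid\mathcal H_i)-\frac1L=\frac1{n+1+k}\sum_{t=1}^k\Big(\psi_\ell(r^{(t)})-\frac1L\Big).$$

The summands are centered and exchangeable. By (7) with $k=1$, the covariance of two of them is their variance divided by $n+2$. The expected $\chi^2$-divergence of the conditional law of $\ell_i$ from the uniform law is therefore at most
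$$L^2\cdot\frac{L-1}{L^2}\cdot\frac{k\big(1+\frac{k-1}{n+2}\big)}{(n+1+k)^2}=\frac{(L-1)k}{(n+2)(n+1+k)}\le\frac{(L-1)k}{(n+1)(n+2)}.$$

Let $k_{bs}$ be the number of members of group $s$ in batch $b$, and let $n_{bs}$ be their number of references. Use the chain rule, the convexity of the Kullback–Leibler divergence, and $\mathrm{KL}\le\chi^2$. For $\boldsymbol\ell=(\ell_i)_{i\le m}$ they give
$$\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\ell\mid\text{labels})\,\big\|\,\mathrm{Unif}([L]^m)\big)\le\frac{L-1}2\sum_{b,s}\frac{k_{bs}(k_{bs}-1)}{(n_{bs}+1)(n_{bs}+2)}.\tag{8}$$

The counts $k_{bs}\sim\mathrm{Bin}(m_b,p_s)$ and $n_{bs}\sim\mathrm{Bin}(n_b,p_s)$ are independent, and
$$\mathbf E\,k_{bs}(k_{bs}-1)=p_s^2m_b(m_b-1),\qquad\mathbf E\frac1{(n_{bs}+1)(n_{bs}+2)}\le\frac1{p_s^2(n_b+1)(n_b+2)}.$$
So the right side of (8) has expectation at most $K(L-1)\Lambda^2/2$. The expectation of the left side is at least $I(\mathbf S;\boldsymbol\ell)$.

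The values $y_1,\dots,y_L$ are independent of $(\mathbf S,\boldsymbol\ell)$, so $I(\mathbf S;\hat{\mathbf Y})\le I(\mathbf S;\boldsymbol\ell)$. Pinsker's inequality gives the bound on $\mathcal U$. ∎

*Proof of Proposition 4.2.* The estimator of [5] computes the rank $r_i\in\{0,\dots,n\}$ of a jittered score among the $n$ jittered reference scores of its group. It returns $y_{r_i\vee1}$, where $y_1<\dots<y_n$ are weighted averages of order statistics of the other subsamples. These values are independent of the ranks and of $\mathbf S$.

By (7), the conditional law of $r_i$ given the past is within $(i-1)/n$ of uniform in total variation. Hence the law of $(\mathbf S,\hat{\mathbf Y})$ is within $m^2/(2n)$ of a product law with first marginal $\mathrm{Law}(\mathbf S)$. The triangle inequality gives $\mathcal U\le m^2/n$.

For the converse, fix $t>0$ and keep only the first $k=\lfloor t\sqrt n\rfloor$ individuals. This is possible for large $n$. Let $\epsilon_i=\pm1$ encode $S_i$, and set
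$$T=\sum_{i\ne j}\epsilon_i\epsilon_j\mathbf 1\{\hat Y_i=\hat Y_j\}.$$

Given the training data, group $s$ receives $y_1,\dots,y_n$ with a probability vector $w^s$. The vectors $w^1$ and $w^2$ are independent, with Dirichlet$(2,1,\dots,1)$ law. Put $\bar w=(w^1+w^2)/2$ and $d=(w^1-w^2)/2$. Writing Dirichlet vectors as normalized Gamma variables gives
$$n\|d\|^2\to\tfrac12\ \text{in probability},\qquad\mathbf E\sum_j\bar w_j^2=O(n^{-1}),\qquad\mathbf E\sum_j\bar w_j^3=O(n^{-2}).$$

Under the product law, $\mathbf E^\otimes T=0$ and $\mathbf E^\otimes T^2=2k(k-1)\,\mathbf E\sum_j\bar w_j^2=O(t^2)$.

Under the true law, the mean of $T$ given the training data is $k(k-1)\|d\|^2$, which tends to $t^2/2$ in probability. By (1), its conditional variance is at most $2k^2\sum_j\bar w_j^2+4k^3\sum_j\bar w_j^3$. This has expectation $O(t^2+t^3n^{-1/2})$.

Chebyshev's inequality, applied to the event $\{T\ge t^2/4\}$ under both laws, gives $\liminf\mathcal U\ge1-O(t^{-2})$. Now let $t\to\infty$. ∎

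## C Proof of Theorem 4.4

Fix an individual and drop the index $i$. Put $\Delta=|\hat f(X,S)-f^*(X,S)|$ and $U=F_S(f^*(X,S))$. Define $y^*_1,\dots,y^*_L$ like $y_1,\dots,y_L$, with $Q^*$ in place of $\hat Q$.

The function $Q^*$ is $1/\underline\lambda$-Lipschitz, and the grade $\ell=\lceil LR\rceil$ is uniform and independent of $\mathcal D_0$. Passing from $y_\ell$ to $y^*_\ell$, then to $Q^*(R)$, and then to $Q^*(U)$, we obtain
$$\mathbf E|\hat Y-g^*(X,S)|\le\mathbf E\int_0^1|\hat Q-Q^*|+\frac1{\underline\lambda L}+\frac1{\underline\lambda}\mathbf E|R-U|.\tag{9}$$

**The quantile term.** Let $\tilde Q_s$ be the quantile function of $\hat f(X,S)$ given $S=s$. The coupling definition of the Wasserstein-1 distance gives $\int|\tilde Q_s-Q_s|\le\mathbb E[\Delta\mid S=s]$.

The integral $\int|\hat Q_s-\tilde Q_s|$ equals the $L^1$ distance between the corresponding distribution functions on $[0,1]$. Given $\hat p_s>0$, its expectation is thus at most $1/(2\sqrt{N\hat p_s})$. Since $|Q_s|\le1$,
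$$\mathbf E\int_0^1|\hat Q-Q^*|\le\mathbb E\Delta+\frac12\sum_s\mathbf E\sqrt{\frac{\hat p_s}N}+\sum_s\mathbf E|\hat p_s-p_s|\le\mathbb E\Delta+\frac32\sqrt{\frac KN}.\tag{10}$$

**The rank term.** Let $\tilde U$ be the population rank of the tie-broken score within its group. It is uniform on $[0,1]$. Given $n$ and $\tilde U$, the rank $r$ is $\mathrm{Bin}(n,\tilde U)$, so
$$\mathbf E[(R-\tilde U)^2\mid n,S]=\frac{n\,\mathbf E\,\tilde U(1-\tilde U)+\mathbf E(\xi-\tilde U)^2}{(n+1)^2}=\frac1{6(n+1)}.$$
We have $\mathbf E[(n+1)^{-1}\mid S=s]\le1/(p_sN)$. Hence $\mathbf E|R-\tilde U|\le\sqrt{K/(6N)}$.

To compare $\tilde U$ with $U$ we use the exchangeability argument of [5]. Let $X'$ be an independent member of the same group, with error $\Delta'$. The scores $\hat f$ and $f^*$ can order $X$ and $X'$ differently only if
$$|f^*(X,S)-f^*(X',S)|\le2(\Delta\vee\Delta').$$
By symmetry and the upper bound on the densities,
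$$\mathbf E|\tilde U-U|\le2\,\mathbf P\big(|f^*(X,S)-f^*(X',S)|\le2\Delta\big)\le8\overline\lambda\,\mathbb E\Delta .$$

Therefore $\mathbf E|R-U|\le\sqrt{K/N}+8\overline\lambda\,\mathbb E\Delta$. Substituting this bound and (10) into (9) proves the theorem. ∎
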